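# A sharp label-sampling threshold for the full-batch natural gradient method on zero-residual least squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—The natural gradient method is often run with a Fisher information matrix estimated from labels drawn from the model. We determine how many labels it needs. The setting is full-batch least squares with $m$ outputs per example, zero residual, a local error bound, and a regularization equal to the residual norm. With $s$ labels per example and a constant step size $\alpha$, the method is locally convergent on every such problem if and only if $s\ge m+4$ and $\alpha s(s-1)\le 2(s-m)(s-m-3)$. For the unit step, the threshold is $8$ when $m=1$ and grows like $(2+\sqrt2)m$. It does not depend on the size or conditioning of the problem. Below it, there is a well-conditioned linear problem on which the method converges with probability zero. For $m=\alpha=1$ and $s\ge8$, we find the exact worst-case linear rate. We also show that a quadratically contracting unit step needs a number of labels of the order of the inverse squared residual, and that no fixed number of labels suffices with mini-batches of size two.**

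***Index Terms*—Fisher information matrix, natural gradient method, Monte Carlo sampling, local error bound, lower bound, Wishart matrix**

## I. Introduction

We consider the least squares problem

$$\min_{\theta\in\mathbb R^n}\ h(\theta)=\frac1{2N}\sum_{i=1}^N\|f(x_i,\theta)-y_i\|^2, \tag{1}$$

where $f(x_i,\theta)\in\mathbb R^m$ is continuously differentiable in $\theta$. Up to a constant, $h$ is the negative log-likelihood of the model $y\sim\mathcal N(f(x,\theta),I_m)$. The natural gradient method (NGM) preconditions $\nabla h$ with the Fisher information matrix (FIM) of this model. To avoid forming Jacobians, one can estimate the FIM from $s$ labels drawn from the model for each example. We ask how large $s$ must be, and which rate it gives.

### A. Literature review

The NGM goes back to Amari [2], and its relation to the Gauss-Newton method is explained in [3]. Sampled labels are used in K-FAC [4]. They should be distinguished from the observed labels of the empirical FIM [5].

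Wu, Hu, Zhang, and Wen [1] prove local quadratic convergence of a regularized NGM under zero residual and a local error bound, in the spirit of the Levenberg–Marquardt theory [6]. They define the sampled FIM [1, eq. (9)] and point out its computational advantage. Their local analysis then takes one label per example, but assumes that the matrix has the Gauss-Newton form [1, eq. (49)] and is accurate to the order of the squared residual. The sampled FIM does not have that form. The rates in [7], [8] also use exact Jacobian rows. The variance of sampled diagonal FIMs is studied in [9], and the sample cost of a single damped Fisher solve in [10].

The closest results come from sketching. For $N=1$ and a linear model, the unregularized method is the iterative Hessian sketch [11] with refreshed Gaussian sketches. Lacotte and Pilanci [12] compute its mean square error exactly, and our constant $\mu$ below is their contraction factor. Their argument uses rotational invariance, which is lost for $N>1$. Approximate inverse moments are known for sketches with identically distributed rows [13], [14]. The sampled FIM instead corresponds to a block diagonal Gaussian sketch. The guarantees in [15] for such sketches rest on spectral approximation, which in the worst case requires $s$ to grow with the size of the problem.

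### B. Contribution

We show how far the local theory of [1] extends to the sampled FIM. The first three results concern the full batch and the regularization rule of [1], under Assumption 1 below.

- **A sharp threshold.** Local convergence holds on every problem if and only if $s\ge m+4$ and $\alpha s(s-1)\le2(s-m)(s-m-3)$ (Corollary 1). Otherwise it fails almost surely on some well-conditioned linear problem, and no other vanishing regularization chosen before the labels are drawn can repair it (Theorem 4). Since $m$ backward passes per example give the exact Jacobian, every sampled FIM cheaper than the exact one is below the threshold.
- **The exact rate.** For $m=\alpha=1$ and $s\ge8$, the worst-case R-linear rate is
$$\sqrt{\frac{2(s+4)}{(s-2)(s-4)}}.$$
- **The cost of a quadratic step.** On every problem, a quadratically contracting unit step needs $s$ of order $h(\theta)^{-1}$, and this order suffices (Theorem 3). The accuracy condition in [1] requires order $h(\theta)^{-2}$.
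- **Mini-batches.** With batches of size two, no choice of $s$ and $\alpha$ works on every problem (Proposition 1).

The upper bounds rest on a sharp, dimension-free inverse moment inequality for sums of Wishart blocks (Theorem 1). The lower bound rests on a weakly coupled problem whose typical trajectory behaves like the mean square one.

**Notation.** We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. The relation $\preceq$ is the semidefinite order. The letter $K$ denotes a finite constant that may change between occurrences.

**Organization.** Section II states the method and the assumption. Section III proves the inverse moment inequality. Section IV gives the local convergence analysis, and Section V the lower bounds.

## II. The sampled FIM and the local NGM

### A. Computation of the sampled FIM

Let $r(\theta)=N^{-1/2}(f(x_i,\theta)-y_i)_{i\in[N]}\in\mathbb R^{mN}$, and let $J(\theta)$ be its Jacobian. Then $h=\frac12\|r\|^2$, and the FIM is $F=J^\top J$. A sampled label has the form $f(x_i,\theta)+\xi_{ij}$ with $\xi_{ij}\sim\mathcal N(0,I_m)$. Averaging the outer products of the scores over $i\in[N]$ and $j\in[s]$ gives

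$$\tilde F=J^\top WJ,\qquad W=\mathrm{Diag}(W_1,\dots,W_N),\qquad W_i=\frac1s\sum_{j=1}^s\xi_{ij}\xi_{ij}^\top. \tag{2}$$

For $s\ge m+4$, the inverse Wishart moments are [12, eq. (2.2)]

$$\mathbb EW_i^{-1}=\nu I,\quad \mathbb EW_i^{-2}=\beta\nu I,\qquad \nu=\frac s{s-m-1},\quad \beta=\frac{s(s-1)}{(s-m)(s-m-3)}.$$

Hence $\mathbb E(I-\alpha W_i^{-1})^2=\mu I$, where

$$\mu=1-\alpha\nu(2-\alpha\beta). \tag{3}$$

For $s\le m+3$ we set $\mu=\infty$. For $s\ge m+4$ and $\alpha\beta\le2$ we also define

$$\bar\mu=\begin{cases}\mu=\dfrac{2(s+4)}{(s-2)(s-4)},&\text{if }m=\alpha=1,\\[2mm] 1-\alpha(2-\alpha\beta),&\text{otherwise.}\end{cases}$$

In both cases $\bar\mu\le1$.

We use two elementary facts. First, for $s\ge m$, each diagonal entry of $W_i^{-1}$ has the law of $s/\chi^2_{s-m+1}$. For $s\ge m+4$, its moment of order $9/4$ is therefore bounded uniformly in $s$. By Hölder's inequality, for fixed $m$ and $N$,

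$$\kappa:=(1+\|W\|)(1+\|W^{-1}\|)\quad\text{satisfies}\quad\sup_{s\ge m+4}\mathbb E\kappa^2<\infty. \tag{4}$$

Second, for fixed $s\ge1$, the density of $w\sim\chi_s^2/s$ is $O(w^{-1/2})$ at zero and decays exponentially. Hence

$$\mathbb E|aw+b|^{-1/4}\le K\max\{|a|,|b|\}^{-1/4}\qquad\text{for all }(a,b)\ne0. \tag{5}$$

### B. The method and the assumption

**Algorithm 1** Local NGM with a sampled FIM.

> **Input:** $\theta_0$, the number of labels $s$, and a step size $\alpha>0$.
> For $k=0,1,\dots$, as long as $r(\theta_k)\neq0$:
> 1. Set $\lambda_k=\|r(\theta_k)\|$.
> 2. Draw new labels and form $\tilde F_k$ at $\theta_k$ by (2).
> 3. Set $d_k=-\alpha(\tilde F_k+\lambda_kI)^{-1}\nabla h(\theta_k)$ and $\theta_{k+1}=\theta_k+d_k$.

If $r(\theta_k)=0$, the sequence stays constant. For $\alpha=1$, this is [1, Algorithm 2] with the full batch and the matrix [1, eq. (9)].

**Assumption 1.** *Let $\Theta^*=\{\theta:r(\theta)=0\}$. There are $\theta^*\in\Theta^*$, an open ball $B$ centered at $\theta^*$, and $\tau,\bar\sigma>0$ such that:*

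*(a) $J$ is Lipschitz continuous on $B$;*

*(b) $\|r(\theta)\|\ge\tau\,\mathrm{dist}(\theta,\Theta^*)$ on $B$;*

*(c) the nonzero singular values of $J(\bar\theta)$ are at least $\bar\sigma$ for all $\bar\theta\in\Theta^*\cap B$.*

**Remark 1.** For the square loss, these conditions follow from [1, Assumption 2 (a)–(c)]. The solution need not be isolated, and $J$ need not have full rank. We assume nothing about the accuracy of $\tilde F$.

## III. Inverse moments of the sampled FIM

Near a solution, one step acts on the residual as $I-\alpha M^{-1}$, where $M=Q^\top WQ$ and the columns of $Q$ are an orthonormal basis of the range of $J$. Since $t\mapsto t^{-2}$ is not operator convex, Jensen's inequality does not compare $M^{-2}$ with $Q^\top W^{-2}Q$. We instead integrate over one block at a time.

**Lemma 1.** *Let $s\ge m+4$, $\Gamma\succeq0$, $a\in\mathbb R^m$, and $z=(I+\Gamma W_1)^{-1}a$. Then*

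$$\mathbb E\|z\|^2\le\beta\,\mathbb E[z^\top W_1z]. \tag{6}$$

*If $m=\alpha=1$ and $s\ge9$, then also*

$$\mathbb E[(W_1-1)^2z^2]\le\mu\,\mathbb E[W_1^2z^2]. \tag{7}$$

*Proof.* We have $\|(I+\Gamma W_1)^{-1}\|^2\le\|W_1\|\|W_1^{-1}\|$. By dominated convergence, it suffices to prove (6) for $\Gamma\succ0$. Write $sW_1=S=\Xi\Xi^\top$ with a standard Gaussian $\Xi\in\mathbb R^{m\times s}$. Put $C=s\Gamma^{-1}$ and $R=(S+C)^{-1}$. Then $z=RCa$, so it suffices to show

$$\mathbb ER^2\preceq\frac{s-1}{(s-m)(s-m-3)}\,\mathbb E[RSR]. \tag{8}$$

By orthogonal invariance, we may take $C$ diagonal. Conjugation by a diagonal sign matrix fixes $C$ and the law of $S$, so both sides of (8) are diagonal. We compare their first entries. The others are treated in the same way.

Let $\xi^\top$ be the first row of $\Xi$, and let $X$ consist of the other rows. Write $C=\mathrm{Diag}(c_1,C_2)$, $S_2=XX^\top$, $R_2=(S_2+C_2)^{-1}$, and

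$$\Pi=I_s-X^\top R_2X=(I_s+X^\top C_2^{-1}X)^{-1},\qquad \gamma=(c_1+\xi^\top\Pi\xi)^{-1}.$$

For $m=1$, $X$ is empty and $\Pi=I_s$. Block inversion gives $Re_1=\gamma\,(1,-R_2X\xi)$. Hence

$$(RSR)_{11}=\gamma^2\|\Pi\xi\|^2,\qquad (R^2)_{11}=\gamma^2(1+\xi^\top\Omega\xi),\qquad\Omega=X^\top R_2^2X.$$

We first bound $(RSR)_{11}$ from below. The matrix $\Pi$ is the identity on $\ker X$. Let $\chi\sim\chi^2_{s-m+1}$ be the squared norm of the component of $\xi$ in $\ker X$. Then $\|\Pi\xi\|^2\ge\chi$ and $\gamma=(\chi+t)^{-1}$, where $t>0$ is independent of $\chi$. Integration by parts against the density of $\chi$ gives

$$\mathbb E[\chi\gamma^2]=(s-m+1)\mathbb E\gamma^2-4\,\mathbb E[\chi\gamma^3]\ge(s-m-3)\,\mathbb E\gamma^2. \tag{9}$$

We next bound $(R^2)_{11}$ from above. Condition on $X$, and expand $\xi$ in an orthonormal eigenbasis of $\Pi$. Then $\gamma^2$ is a nonincreasing function of the square of each coordinate. The off-diagonal terms of $\xi^\top\Omega\xi$ contribute zero by symmetry. Applying Chebyshev's association inequality to the diagonal terms gives

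$$\mathbb E[\gamma^2\xi^\top\Omega\xi\mid X]\le\psi\,\mathrm{tr}\,\Omega\le\psi\,\mathrm{tr}\,S_2^{-1},\qquad\psi:=\mathbb E[\gamma^2\mid X].$$

The quantity $\psi$ is a nondecreasing function of the eigenvalues of $C_2^{-1/2}S_2C_2^{-1/2}$. It is thus nondecreasing in $S_2$ for the semidefinite order.

Let $\chi_j\sim\chi^2_{s-m+2}$ be the squared distance from row $j$ of $X$ to the span of its other rows. Then $(S_2^{-1})_{jj}=1/\chi_j$, and $S_2-\chi_je_je_j^\top$ is independent of $\chi_j$. The association inequality in the variable $\chi_j$ gives $\mathbb E[\psi/\chi_j]\le\mathbb E\psi/(s-m)$. Summing over the $m-1$ rows, we obtain

$$\mathbb E(R^2)_{11}\le\frac{s-1}{s-m}\,\mathbb E\gamma^2.$$

Together with (9), this proves (8).

For (7), we use a sign-change argument of Karlin–Novikoff type [16]. Write $w=W_1$ and $g(w)=(1-1/w)^2-\mu$. Then $\mathbb Eg(w)=0$. Since $\mu<1$, the function $g$ is negative between its roots $w_\pm=(1\mp\sqrt\mu)^{-1}$ and positive outside them.

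We have $w^2z^2=a^2\phi(w^2)$ with $\phi(t)=t/(1+\Gamma\sqrt t)^2$. As $\phi'(t)=(1+\Gamma\sqrt t)^{-3}$, the function $\phi$ is increasing and concave. Let $l_0+l_1t$ be its chord through $t=w_-^2$ and $t=w_+^2$. Then $l_1>0$ and $g(w)(\phi(w^2)-l_0-l_1w^2)\le0$ for all $w>0$. Therefore

$$\mathbb E[g(w)\phi(w^2)]\le l_1\mathbb E[g(w)w^2]=l_1\Big(\frac2s-\mu\Big(1+\frac2s\Big)\Big)\le0,$$

because $\mu\ge2/s$. This is (7). □

**Theorem 1.** *Let $s\ge m+4$, let $Q$ have $mN$ rows and orthonormal columns, and let $M=Q^\top WQ$. Then*

$$\mathbb EM^{-2}\preceq\beta\,\mathbb EM^{-1}, \tag{10}$$

*with equality for $Q=I$. If $\alpha\beta\le2$, then $\mathbb E(I-\alpha M^{-1})^2\preceq\bar\mu I$.*

*Proof.* Let $Q_i$ be the $i$-th block of $m$ rows of $Q$. Fix a vector $v$ and $\epsilon>0$, and put $z=Q(M+\epsilon I)^{-1}v$. With $M_i=\epsilon I+\sum_{j\ne i}Q_j^\top W_jQ_j$, the $i$-th block of $z$ satisfies

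$$(I+Q_iM_i^{-1}Q_i^\top W_i)\,z_i=Q_iM_i^{-1}v.$$

Since $M_i$ is independent of $W_i$, Lemma 1 applies to $z_i$ conditionally on the other blocks. We sum over $i$ and let $\epsilon\to0$, using (4) for domination. For $z=QM^{-1}v$ this gives $\mathbb E\|z\|^2\le\beta\mathbb E[z^\top Wz]$. Now $\|z\|^2=v^\top M^{-2}v$ and $z^\top Wz=v^\top M^{-1}v$, so (10) holds.

Operator convexity of the inverse gives $\mathbb EM^{-1}\succeq I$. If $\alpha\beta\le2$, it follows that

$$\mathbb E(I-\alpha M^{-1})^2\preceq I-\alpha(2-\alpha\beta)\mathbb EM^{-1}\preceq\big(1-\alpha(2-\alpha\beta)\big)I.$$

This also covers $m=\alpha=1$ and $s=8$, where $\beta=2$ and $\mu=1$.

For $m=\alpha=1$ and $s\ge9$, summing (7) in the same way gives

$$\mathbb E[2z^\top Wz-\|z\|^2]\ge(1-\mu)\mathbb E\|Wz\|^2\ge(1-\mu)\|v\|^2,$$

where the last step uses $Q^\top Wz=v$. The claim follows from $\|(I-M^{-1})v\|^2=\|v\|^2-2z^\top Wz+\|z\|^2$. □

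## IV. Local convergence analysis

We first reduce one nonlinear step to the linear map of Section III. The error must be at most quadratic in $\kappa$, so that (4) can be used. In this section, $K$ may depend on the problem and on $\alpha$, but not on $s$.

**Lemma 2.** *Suppose that Assumption 1 holds and $s\ge m+4$. Let $\theta$ be sufficiently close to $\theta^*$, with $r=r(\theta)\ne0$, and let $d$ be the step of Algorithm 1 at $\theta$. There are a matrix $Q$ with orthonormal columns and a vector $v$, both depending only on $\theta$, such that*

$$\big|\|v\|-\|r\|\big|\le K\|r\|^2,\qquad\|d\|\le K\kappa\|r\|.$$

*If $\theta+d\in B$, then with $M=Q^\top WQ$,*

$$\|r(\theta+d)-Q(I-\alpha M^{-1})v\|\le K\kappa^2\|r\|^2. \tag{11}$$

*Proof.* Let $\bar\theta\in\Theta^*\cap B$ be a nearest solution to $\theta$. Write $J=J(\theta)$ and $\bar J=J(\bar\theta)=Q\Sigma$, where $\Sigma$ has full row rank and singular values at least $\bar\sigma$. Put $v=\Sigma(\theta-\bar\theta)$. Assumption 1 (a) and (b) give

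$$\|J-\bar J\|\le K\|r\|,\qquad\|r-Qv\|\le K\|r\|^2.$$

In particular, $v\ne0$ when $\theta$ is close to $\theta^*$.

Define $\bar d=-\Sigma^+M^{-1}v$ and $u=Qv+W\bar J\bar d$. Then $\bar J^\top u=0$. Since $\|M^{-1}\|\le\|W^{-1}\|$, we have $\|\bar d\|\le K\|W^{-1}\|\|r\|$ and $\|u\|\le K\kappa\|r\|$. With $\lambda=\|r\|$, the difference $\Delta=d/\alpha-\bar d$ satisfies

$$(J^\top WJ+\lambda I)\Delta=-(J-\bar J)^\top u-J^\top(r-Qv)-J^\top W(J-\bar J)\bar d-\lambda\bar d.$$

The right side has norm at most $K\kappa\|r\|^2$. Dividing by $\lambda$ gives $\|\Delta\|\le K\kappa\|r\|$, and hence the bound on $d$.

Replacing $J^\top WJ+\lambda I$ by $\bar J^\top W\bar J=\Sigma^\top M\Sigma$ in the same equation now gives

$$\|\Sigma^\top M\Sigma\Delta\|\le K(1+\|W\|)\kappa\|r\|^2.$$

Thus $\|\bar J\Delta\|=\|\Sigma\Delta\|\le K\kappa^2\|r\|^2$. Finally,

$$r(\theta+d)=r+Jd+O(\|d\|^2)=Qv+\alpha\bar J\bar d+O(\kappa^2\|r\|^2),$$

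and $\bar J\bar d=-QM^{-1}v$. This proves (11). □

**Theorem 2.** *Suppose that Assumption 1 holds, $s\ge m+4$, and $\alpha\beta\le2$. There are $q<\sqrt{\bar\mu}\le1$ and $K_1<\infty$ such that, with probability at least $1-K_1\|\theta_0-\theta^*\|$, Algorithm 1 converges to some $\theta_\infty\in\Theta^*$ and*

$$\limsup_{k\to\infty}\|\theta_k-\theta_\infty\|^{1/k}\le q.$$

*Proof.* For a unit vector $v$, the quantity $\|(I-\alpha M^{-1})v\|$ is continuous in $W$ and equals $|1-\alpha/t|$ at $W=tI$. Each $W_i$ has a positive density on the positive definite cone, so this quantity is not almost surely constant. By Theorem 1, its mean is strictly less than $\sqrt{\bar\mu}$. The mean is continuous in $(Q,v)$, and these pairs form finitely many compact sets. Its maximum $q_0$ is therefore less than $\sqrt{\bar\mu}$.

Fix $q\in(q_0,\sqrt{\bar\mu})$. By Lemma 2 and (4), there is a ball $B_1\subset B$ of radius $b_1$ centered at $\theta^*$ on which

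$$\mathbb E\big[\|r(\theta+d)\|\,1_{\{\theta+d\in B\}}\big]\le q\|r(\theta)\|,\qquad\mathbb E\|d\|\le K\|r(\theta)\|.$$

Let $k^*$ be the first exit time from $B_1$. By induction,

$$\mathbb E\big[(\|r(\theta_k)\|+\|d_k\|)1_{\{k<k^*\}}\big]\le Kq^k\|r(\theta_0)\|. \tag{12}$$

If $\|\theta_0-\theta^*\|\le b_1/2$, an exit requires $\sum_{k<k^*}\|d_k\|\ge b_1/2$. Markov's inequality gives $\mathbb P(k^*<\infty)\le K_1\|\theta_0-\theta^*\|$. Taking $K_1\ge2/b_1$ makes the claim trivial for other starting points.

For each $q'\in(q,1)$, (12) shows that $\sum_{k<k^*}(q')^{-k}(\|r(\theta_k)\|+\|d_k\|)$ is finite almost surely. On $\{k^*=\infty\}$, this gives the convergence and the rate. □

We now let the number of labels depend on the iterate.

**Theorem 3.** *Suppose that Assumption 1 holds and $\alpha=1$. Let $\theta\to\theta^*$ along a sequence with $r(\theta)\ne0$, and use $s=s(\theta)\ge m+4$ labels. The ratio $\|r(\theta+d)\|/\|r(\theta)\|^2$*

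*(i) is bounded in probability if $\liminf s\|r(\theta)\|^2>0$;*

*(ii) tends to infinity in probability if $s\|r(\theta)\|^2\to0$.*

*Proof.* By Lemma 2 and (4), we have $\mathbb P(\theta+d\in B)\to1$. The ratio then differs from $\|(I-M^{-1})v\|/\|r\|^2$ by a term bounded in probability, and $\|v\|/\|r\|\to1$.

For large $s$, Theorem 1 gives $\mathbb E(I-M^{-1})^2\preceq(\beta-1)I\preceq(K/s)I$. For the remaining values of $s$, the bound $(K/s)I$ follows from (4). This proves (i).

For (ii), put $\hat v=v/\|v\|$. Since $\hat v^\top(M-I)\hat v=(M\hat v)^\top(I-M^{-1})\hat v$, we have

$$\|(I-M^{-1})\hat v\|\ge|\hat v^\top M\hat v-1|/\|W\|.$$

The variable $\hat v^\top M\hat v$ is a convex combination of $N$ independent $\chi_s^2/s$ variables, and one weight is at least $1/N$. Its density is therefore at most $K\sqrt s$. Hence $\sqrt s\,\|(I-M^{-1})\hat v\|$ is bounded away from zero in probability, which proves (ii). □

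**Remark 2.** Apply the same density bound to the quadratic form of $\tilde F$ at a leading eigenvector of $F$. It shows that the event $\|\tilde F-F\|\le L_F\lambda^2$ in [1, Assumption 2 (d)] has probability at most $KL_F\lambda^2\sqrt s$. That condition needs $s$ of order $\lambda^{-4}$, whereas the sharp order for a quadratic step is $\lambda^{-2}$.

## V. Lower bounds

A one-dimensional problem cannot match Theorem 2. Without regularization, its almost sure rate is $\exp\mathbb E\log|1-\alpha/w|$ with $w\sim\chi^2_s/s$. This is less than $\sqrt\mu$, and it is finite even when $\mu=\infty$.

We therefore couple many blocks weakly. The coupling spreads the error over the blocks, so that the law of large numbers produces the mean square growth. The idea that coupling can raise a typical growth rate to a moment growth rate is familiar from directed polymers [17]. We use no result from that theory.

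### A. The full batch

Let $L$ be a power of two, and let $U$ be an orthogonal $L\times L$ matrix with entries $\pm L^{-1/2}$. Put $n=2Lm$, and split vectors in $\mathbb R^n$ into $2L$ blocks of length $m$. For $0<c\le1$ and $0<\delta\le c/2$, define

$$H=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix}\otimes I_m,\qquad C=cI+\delta H.$$

Let $E_l\in\mathbb R^{m\times n}$ extract block $l$. We take $f(x,\theta)=x\theta$, zero labels, and $N=2L(\ell+1)$ examples. For each $l\in[2L]$, there is one example $x=\sqrt N E_l$ and there are $\ell$ copies of $x=\sqrt{N/\ell}\,E_lC^{1/2}$.

Then $F=I+C$, so $I\preceq F\preceq3I$, and Assumption 1 holds with $\Theta^*=\{0\}$. In this subsection, $W=\mathrm{Diag}(W_1,\dots,W_{2L})$ collects the blocks of the examples of the first kind. The sampled FIM is

$$\tilde F=W+\tilde C,\qquad\tilde C=C^{1/2}\bar WC^{1/2},$$

where $\bar W$ is the average of $\ell$ further independent copies of $W$. Thus $\mathbb E\|\tilde C-C\|\to0$ as $\ell\to\infty$. One step with regularization $\lambda$ multiplies $\theta$ by

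$$A=I-\alpha(W+\tilde C+\lambda I)^{-1}(I+C).$$

We first show that a step is unlikely to contract very strongly.

**Lemma 3.** *Let $u$ be a unit vector and $\lambda>0$. Then $Au\ne0$ almost surely. If $\lambda\le1$ and $\mathbb E\|\tilde C\|\le3$, then $\mathbb E\|Au\|^{-1/8}\le K_0$, where $K_0$ depends only on $m$ and $s$.*

*Proof.* Condition on $Z=\tilde C+\lambda I$. We have $(W+Z)Au=Wu-a$, where $a$ does not depend on $W$. Also $\|(W+I)^{-1}(W+Z)\|\le1+\|Z\|$. Writing $\hat u_l=u_l/\|u_l\|$, we obtain

$$(1+\|Z\|)^2\|Au\|^2\ge\sum_{l:\,u_l\ne0}\|u_l\|^2\zeta_l^2,\qquad\zeta_l=\frac{|\hat u_l^\top W_l\hat u_l-t_l|}{1+\|W_l\|},$$

with constants $t_l=\hat u_l^\top a_l/\|u_l\|$. Since $\hat u_l^\top W_l\hat u_l\sim\chi_s^2/s$, (5) and the Cauchy–Schwarz inequality give $\mathbb E[\zeta_l^{-1/8}\mid Z]\le K$. By convexity of $t\mapsto t^{-1/16}$,

$$\|Au\|^{-1/8}\le(1+\|Z\|)^{1/8}\sum_{l:\,u_l\neq0}\|u_l\|^2\zeta_l^{-1/8}.$$

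Both claims follow. □

Next we study the limit of $A$ as $\ell\to\infty$ and $\lambda\to0$, namely

$$A_0=I-\alpha(W+C)^{-1}(I+C).$$

Define the block diagonal matrices

$$G=(W+cI)^{-1},\qquad V=I-(1+c)G,\qquad D=I-\alpha(1+c)G.$$

By orthogonal invariance, $\mathbb ED=\omega_cI$ and $\mathbb ED^2=\mu_cI$ for scalars with $\mu_c>\omega_c^2$.

As $c\to0$, we have $\mu_c\to\mu$. For $s\ge m+4$, this is dominated convergence. For $s\le m+3$, the matrix $W_1$ is either singular or has $\mathbb E\,\mathrm{tr}\,W_1^{-2}=\infty$. Then $\mathbb E\,\mathrm{tr}\,(W_1+cI)^{-2}\to\infty$, and so $\mu_c\to\infty$.

**Lemma 4.** *Fix $c\in(0,1]$, $\epsilon>0$, and $0<\rho_1<\sqrt{\mu_c}$. There are $T$, $\delta$, and $L$ such that independent copies $A_0^{(t)}$ of $A_0$ satisfy*

$$\mathbb P\big(\|A_0^{(T)}\cdots A_0^{(1)}u\|\ge2\rho_1^T\big)\ge1-\epsilon\qquad\text{for every unit vector }u.$$

*Proof.* Here $K$ depends only on $m,s,\alpha,c$. We take $\delta=T^{-3}$ with $T$ large, and we choose $L$ last.

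*Step 1: expansion in $\delta$.* Put $\delta'=\delta/(1+c)$. Since $V=G(W-I)$,

$$A_0=(1-\alpha)I+\alpha(I+\delta GH)^{-1}V=D+\delta'(D-I)HV+O(\delta^2).$$

The matrices $G$, $V$, $D$, $H$, and the remainder divided by $\delta^2$ all have norm at most $K$.

Expand $A_0^{(T)}\cdots A_0^{(1)}u$, and let $Y$ be the sum of the terms of order zero and one in $\delta$. Factors at different times are independent, and $\mathbb E\|Dz\|^2=\mu_c\|z\|^2$ for each fixed $z$. Bounding each remaining term in $L^2$ gives

$$\big(\mathbb E\|A_0^{(T)}\cdots A_0^{(1)}u-Y\|^2\big)^{1/2}\le KT^2\delta^2\mu_c^{T/2}=\frac KT\,\delta\mu_c^{T/2}. \tag{13}$$

By symmetry between the two halves, assume $\sum_{j>L}\|u_j\|^2\ge1/2$. Let $\mathcal F$ be generated by all $W_j^{(t)}$ with $j>L$. The matrix $H$ only connects opposite halves. Hence, for $l\le L$,

$$Y_l=\sum_{t=1}^{T+1}D_l^{(T)}\cdots D_l^{(t)}a_{l,t},\qquad a_{l,1}=u_l+\delta'\sum_{j>L}U_{l,j-L}V_j^{(1)}u_j, \tag{14}$$

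where every $a_{l,t}$ is $\mathcal F$-measurable and the empty product is $I$.

*Step 2: many of the vectors $a_{l,1}$ are not small.* For a unit vector $z\in\mathbb R^m$, the variable $e_1^\top V_1z$ is a bounded rational function of the Gaussian samples. It is nonconstant, as one sees by setting all but one sample to zero and using the Sherman–Morrison formula. It therefore has no atoms. By compactness of the sphere, its variance is bounded below uniformly in $z$, and

$$\varphi(\eta):=\sup_{z,t}\mathbb P(|e_1^\top V_1z-t|\le\eta)\to0\qquad\text{as }\eta\to0.$$

Consider a sum $\sum_{j>L}\pm e_1^\top V_j^{(1)}u_j$ with fixed signs, and an interval of radius $\eta<1$. If some $\|u_j\|\ge\sqrt\eta$, conditioning on the other terms shows that the sum lies in the interval with probability at most $\varphi(\sqrt\eta)$. Otherwise, the Berry–Esseen theorem bounds this probability by $K\sqrt\eta$.

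We can thus fix $\eta>0$, independently of $u$, $T$, and $L$, so that

$$\mathbb P\big(\|a_{l,1}\|\le\eta\delta'/\sqrt L\big)\le\epsilon/6\qquad\text{for all }l\le L.$$

Call $l$ good if $\|a_{l,1}\|>\eta\delta'/\sqrt L$. By Markov's inequality, at least $L/2$ indices are good with probability at least $1-\epsilon/3$.

*Step 3: averaging over the good indices.* Given $\mathcal F$, the vectors $Y_1,\dots,Y_L$ are independent. Subtracting from $Y_l$ its average over $D_l^{(1)}$ leaves $D_l^{(T)}\cdots D_l^{(2)}(D_l^{(1)}-\omega_cI)a_{l,1}$. For good $l$, it follows that

$$\sigma_l^2:=\mathbb E[\|Y_l\|^2\mid\mathcal F]\ge\mu_c^{T-1}(\mu_c-\omega_c^2)\,\eta^2\delta'^2/L. \tag{15}$$

For fixed $T$, the sums in (14) with constant coefficients form a finite-dimensional space of bounded random vectors. Its $L^\infty$ and $L^2$ norms are equivalent. Hence $\|Y_l\|^2\le K_T\sigma_l^2$, where $K_T$ does not depend on $L$.

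The variables $\|Y_l\|^2/\sigma_l^2$ thus have conditional mean one and conditional variance at most $K_T$. If at least $L/2$ indices are good, Chebyshev's inequality shows that their sum over the good indices is at least $L/4$, except with probability $8K_T/L$. By (15), there is $\eta'>0$, independent of $u$, $T$, and $L$, such that

$$\mathbb P\big(\|Y\|\ge2\eta'\delta\mu_c^{T/2}\big)\ge1-\epsilon/3-8K_T/L.$$

*Step 4: choice of $T$ and $L$.* By (13), the remainder exceeds $\eta'\delta\mu_c^{T/2}$ with probability at most $(K/(\eta'T))^2$. Choose $T$ so large that this is at most $\epsilon/3$, that $T^{-3}\le c/2$, and that $\eta'T^{-3}\mu_c^{T/2}\ge2\rho_1^T$. Then choose $L\ge24K_T/\epsilon$. □

**Theorem 4.** *Let $m,s\ge1$, $\alpha>0$, and $0<\rho<\sqrt\mu$. There are a linear problem with $\Theta^*=\{0\}$ and $I\preceq F\preceq3I$, and a number $\bar\lambda>0$, with the following property. Run Algorithm 1 from any $\theta_0\ne0$, with any rule that chooses $\lambda_k>0$ before the labels of iteration $k$ are drawn. Then almost surely*

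$$\limsup_{k\to\infty}\lambda_k\ge\bar\lambda\qquad\text{or}\qquad\inf_k\|\theta_k\|/\rho^k>0.$$

*Proof.* Choose $c$ and $\rho_1$ with $\rho<\rho_1<\sqrt{\mu_c}$. Choose $\epsilon>0$ with

$$\rho_1^{-1/16}+\sqrt{2\epsilon K_0}\le\rho^{-1/16},$$

and take $T,\delta,L$ from Lemma 4.

Since $W+C\succeq(c/2)I$, the matrix $A_0$ is bounded. Moreover, $\|A-A_0\|\le K(\|\tilde C-C\|+\lambda)$ whenever $\|\tilde C-C\|\le c/4$. We can therefore choose $\ell$ large and $\bar\lambda\in(0,1]$ small so that two properties hold. First, $\mathbb E\|\tilde C\|\le3$. Second, with probability at least $1-\epsilon$, the product of $T$ matrices $A$ is within $\rho_1^T$ of the corresponding product of matrices $A_0$, for all choices of the regularizations in $(0,\bar\lambda]$.

Suppose first that $\lambda_k\le\bar\lambda$ for all $k$. Condition on the past before iteration $k$, and put $\Phi=\|\theta_{k+T}\|/\|\theta_k\|$. By Lemma 4, $\mathbb P(\Phi<\rho_1^T)\le2\epsilon$. Applying Lemma 3 at each of the $T$ steps gives $\mathbb E\Phi^{-1/8}\le K_0^T$. By Jensen's inequality, $\mathbb E\Phi^{-1/(8T)}\le K_0$. With $p=1/(16T)$, the Cauchy–Schwarz inequality yields

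$$\mathbb E\Phi^{-p}\le\rho_1^{-1/16}+\sqrt{2\epsilon K_0}\le\rho^{-pT}.$$

Thus $(\|\theta_k\|/\rho^k)^{-p}$ is a nonnegative supermartingale along each residue class modulo $T$. It is almost surely bounded, which is the second alternative.

For a general rule, Lemma 3 gives $\theta_k\ne0$ for all $k$ almost surely. For each $k_0$, restart from $\theta_{k_0}$ with the same Gaussian samples and with the regularizations $\min\{\lambda_k,\bar\lambda\}$. The preceding argument applies to the restarted sequence. On the event $\limsup\lambda_k<\bar\lambda$, it agrees with the original sequence for some $k_0$. □

Combining the two bounds gives the threshold.

**Corollary 1.** *For $m,s\ge1$ and $\alpha>0$, the following are equivalent.*

*(a) On every problem satisfying Assumption 1, the probability that Algorithm 1 converges to a point of $\Theta^*$ tends to one as $\theta_0\to\theta^*$.*

*(b) $s\ge m+4$ and $\alpha s(s-1)\le2(s-m)(s-m-3)$.*

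*If (b) fails, there is a linear problem with $I\preceq F\preceq3I$ on which this probability is zero for every $\theta_0\ne\theta^*$. If $m=\alpha=1$ and $s\ge8$, then $\sqrt\mu$ is the smallest R-linear rate that can be guaranteed in (a).*

*Proof.* Theorem 2 shows that (b) implies (a), with rate at most $\sqrt{\bar\mu}$. On the problem of Theorem 4, convergence forces $\lambda_k=\|r(\theta_k)\|\to0$. The second alternative then holds almost surely on the event of convergence.

If (b) fails, then $\mu>1$ by (3), and we take $\rho>1$. The event of convergence must then have probability zero. If $m=\alpha=1$ and $s\ge8$, then $\bar\mu=\mu$, and we let $\rho$ increase to $\sqrt\mu$. □

For $\alpha=1$, condition (b) reads

$$s\ge\tfrac12\Big(4m+5+\sqrt{8m^2+16m+25}\Big).$$

TABLE I: The least number of labels per example for the unit step.

| Outputs $m$ | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
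| Labels $s$ | 8 | 12 | 15 | 39 | 346 |

### B. Mini-batches

In [1, Algorithm 2], the gradient, the FIM, and $\lambda_k$ may all be computed from one mini-batch. The next example shows that Theorem 2 does not extend to that setting.

**Proposition 1.** *Let $m=1$, $s\ge1$, and $\alpha>0$. Use independent, uniformly chosen batches of two distinct examples. There is a linear problem with $n=2$, $N=4$, $\Theta^*=\{0\}$, and $F$ a multiple of $I$, on which the method converges to $0$ with probability zero from every point with two nonzero coordinates. With the exact FIM of the batch and $\alpha=1$, it converges locally quadratically on the same problem.*

*Proof.* Take zero labels and the inputs $(1,\epsilon)$, $(1,-\epsilon)$, $(\epsilon,1)$, $(-\epsilon,1)$, with $0<\epsilon\le1/4$. Each batch gives a $2\times2$ matrix $X$ with $\Delta^2:=(\det X)^2\ge4\epsilon^2$. Write the current point as $u=(u_1,u_2)$. The next point is

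$$u^+=u-\alpha\big(X^\top\mathrm{Diag}(w_1,w_2)X+\Lambda I\big)^{-1}X^\top Xu,$$

where $\Lambda=\sqrt2\|Xu\|$ and the $w_i\sim\chi_s^2/s$ are independent. For $w_1=w_2=\alpha=1$, we get $u^+=\Lambda(X^\top X+\Lambda I)^{-1}u=O(\|u\|^2)$. This proves the last claim.

By Cramer's rule, $u_j^+=P_j/P_0$, where

$$P_0=\Delta^2w_1w_2+\Lambda(1+\epsilon^2)(w_1+w_2)+\Lambda^2$$

and each $P_j$ is affine in each $w_i$. The coefficient of $w_1w_2$ in $P_j$ is $\Delta^2u_j$. In particular, the coordinates stay nonzero almost surely.

Now let $\Lambda\le\epsilon^2$ be any value that does not depend on $w_1,w_2$. Then $P_0\le\Delta^2(1+w_1)(1+w_2)$. Suppose that $|u_1|\ge|u_2|$; the other case is symmetric. For the batch formed by the first two inputs, $\Delta^2=4\epsilon^2$ and the coefficient of $w_1$ in $P_2$ is

$$2\alpha\epsilon u_1+\big(\Lambda(1+\epsilon^2)-2\alpha\epsilon^2\big)u_2.$$

For small $\epsilon$, its absolute value is at least $\Delta^2\alpha|u_2|/(4\epsilon)$.

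Applying (5) in each variable bounds $\mathbb E|P_j|^{-1/4}$ by $K$ times the largest absolute coefficient of $P_j$ to the power $-1/4$. Put $\Phi=|u_1^+u_2^+|/|u_1u_2|$. By Hölder's inequality, the conditional mean of $\Phi^{-1/12}$ is at most $K$ for every batch, and at most $K\epsilon^{1/12}$ for the batch just considered. Here $K$ depends only on $s$ and $\alpha$. For $0<p\le1/12$, Jensen's inequality gives

$$\mathbb E\Phi^{-p}\le K^{12p}(5+\epsilon^p)/6.$$

Choose $p$ with $K^{12p}\le1.1$, and then $\epsilon$ with $\epsilon^p\le0.1$. Then $|u_1u_2|^{-p}$ is a nonnegative supermartingale when $\Lambda$ is replaced by $\min\{\Lambda,\epsilon^2\}$. The restarting argument of Theorem 4 shows that convergence to $0$ has probability zero. □

## VI. Conclusion

For full-batch, zero-residual least squares under a local error bound, we have found exactly which numbers of labels and constant step sizes make the residual-regularized NGM locally convergent on every problem. With a fixed number of sampled labels, the quadratic rate of [1] is lost. What remains is a linear rate above the threshold, and almost sure failure on some problems below it.

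The threshold is exact for all $m$ and $\alpha$, but we have determined the worst-case rate only for $m=\alpha=1$. In the other convergent cases, it lies between $\sqrt\mu$ and $\sqrt{\bar\mu}$. For the unit step, the ratio of these bounds tends to $\sqrt2$ as $s\to\infty$. The lower bounds do not cover acceptance tests such as that of [1, Algorithm 1], a regularization bounded away from zero, or a FIM averaged over iterations. The threshold for other likelihoods remains open.
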